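\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Fast Rates by Variance Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sample variance penalization has excess risk of order $1/n$ if an optimal hypothesis has a loss of zero variance and the class is small. We show that kernel regression needs no condition on the size of the class. Suppose that the optimal risk is bounded away from zero and that the optimal loss has variance at most $v$. For every bounded kernel, a polynomial time algorithm then has expected excess risk $O((v^{3/4}n^{-1/4}+1/n)\ln n)$ under the absolute loss and $O((v/n)^{1/3}+n^{-2/3})$ under the square loss. Capped at $1/\sqrt n$, these are the minimax rates, up to logarithms in the first case and constants in the second. No method which selects a hypothesis of bounded norm improves on $1/\sqrt n$, even for $v=0$. Finally, without the condition on the risk, we determine up to logarithms the variance-dependent minimax rate of every class under the absolute loss.
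\end{abstract}

\section{Introduction}

A hypothesis whose loss hardly fluctuates is easy to recognize, even if this loss is large. Maurer and Pontil \cite{MP} turned this observation into a learning method, sample variance penalization (SVP), which can outperform empirical risk minimization (ERM). We ask how much can be gained from a small variance when the class is large, and whether the gain is available in polynomial time.

We begin by recalling their result. Given a class $\mathcal F$ of loss functions, $SVP_\lambda$ minimizes $P_nf+\lambda\sqrt{V_n(f)/n}$, where $P_nf$ and $V_n(f)$ are the sample mean and the sample variance. The growth function $\mathcal N_\infty(\epsilon,\mathcal F,n)$ is the largest $\epsilon$-covering number, in the maximum norm, of a restriction of $\mathcal F$ to $n$ points.

\begin{theorem}[{\cite[Theorem 15]{MP}}]\label{mp}
Let the members of $\mathcal F$ have values in $[0,1]$, and put $M=\ln(30\,\mathcal N_\infty(1/n,\mathcal F,2n)/\delta)$ and $\lambda=\sqrt{18M}$. If $f^*\in\mathcal F$ has variance $v$, then with probability at least $1-\delta$ the risk of $SVP_\lambda$ exceeds that of $f^*$ by at most
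\[
\sqrt{\frac{32vM}{n}}+\frac{22M}{n-1}.
\]
\end{theorem}

The case singled out in \cite{MP} is that of an optimal hypothesis with a large risk and a small variance. Two difficulties remain. The objective is not convex, and $M$ must be small. For the unit ball of a general reproducing kernel Hilbert space $M$ is at least of order $n$, so the bound is void.

Duchi and Namkoong \cite{DN} gave a convex substitute for SVP. Their analysis, and those of Foster and Syrgkanis \cite{FS} and Xu and Zeevi \cite{XZ}, also use local complexities in place of $M$. For classes of entropy $\epsilon^{-p}$, $p<2$, the best of these bounds \cite{XZ} is essentially
\begin{equation}\label{xz}
v^{1/2-p/4}n^{-1/2}+n^{-2/(2+p)}.
\end{equation}
The advantage over $1/\sqrt n$ disappears at $p=2$, which is the exponent of a general kernel. The dimension-free bound $\sqrt{L/n}+1/n$ of Srebro, Sridharan and Tewari \cite{SST} for smooth losses does not help either, because it requires the optimal risk $L$ itself to be small.

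\subsection{Main results and algorithm}

Let $X$ take values in the unit ball of a Hilbert space. This covers every kernel bounded by $1$. Let $Y\in[-1,1]$ and
\[
\cH=\{x\mapsto\ip wx:\|w\|\le1\}.
\]
The risk of a predictor $h$ is $\E\varphi(Y-h(X))$. The loss $\varphi$ is either the absolute value or \emph{smooth}, by which we mean even and convex, with $\varphi(0)=0$ and a $2$-Lipschitz derivative. The square loss and Huber's loss are smooth. The excess risk of $h$ is its risk minus the minimal risk $L$ in $\cH$. We do not require $h\in\cH$.

Let $\mathcal P(L_0,v)$ be the set of distributions for which $L\ge L_0>0$ and the loss of some optimal $h^*\in\cH$ has variance at most $v$. For small $v$ this says that the residual of $h^*$ has nearly constant magnitude. Its sign may depend on $X$ in any way. One example is a weak signal with labels $\pm1$, where the variance is $O(\E h^*(X)^2)$.

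Our first result shows that a better analysis of the existing methods cannot succeed.

\begin{theorem}\label{proper}
Let the Hilbert space be infinite-dimensional and let $\varphi$ be the absolute or the square loss. Any algorithm which returns a linear predictor of norm at most $\Lambda$, where $\Lambda\ge1$, has expected excess risk at least $1/(9\Lambda\sqrt n)$ for some distribution in $\mathcal P(1/4,0)$.
\end{theorem}

Fast rates are nevertheless possible. Define
\begin{align*}
r_1(n,v)&=\min\{n^{-1/2},\ v^{3/4}n^{-1/4}+n^{-1}\},\\
r_2(n,v)&=\min\{n^{-1/2},\ (v/n)^{1/3}+n^{-2/3}\}.
\end{align*}

\begin{theorem}\label{upper}
There is an algorithm which, given $L_0$, $v$ and $n\ge2$ examples from a distribution in $\mathcal P(L_0,v)$, has expected excess risk at most
\[
C\,r_1(n,v)\ln n\ \text{ for the absolute loss},\qquad
C\,r_2(n,v)\ \text{ for a smooth loss}.
\]
The constant $C$ depends only on $L_0$. The number of kernel evaluations and arithmetic operations is polynomial in $n$.
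\end{theorem}

The exponents cannot be improved.

\begin{theorem}\label{lower}
Let the Hilbert space be infinite-dimensional, $L_0\le1/8$, $v\ge0$ and $n\ge C$, where $C$ is an absolute constant. Every algorithm has, for some distribution in $\mathcal P(L_0,v)$, expected excess risk at least $r_1(n,v)/(C\ln n)$ for the absolute loss, and at least $r_2(n,v)/C$ for the square loss.
\end{theorem}

At zero variance and under the absolute loss, every kernel class thus admits the rate $(\ln n)/n$, which Theorem \ref{mp} gives for classes of polynomial growth. This is faster than learning without noise. Indeed, let $X$ be uniform on $2n$ orthonormal vectors and $Y=h^*(X)=\pm(2n)^{-1/2}$, with unknown signs. Half of the vectors are unseen, so no algorithm can guarantee a risk below $(8n)^{-1/2}$. The condition $L_0>0$ is therefore necessary for the absolute loss.

Our algorithm first learns a rule which attaches a sign to each example. With the signs fixed, the variance penalty becomes a convex quadratic. The algorithm then makes one pass of stochastic gradient descent on the penalized risk, with large steps and no constraint on the norm. The iterates overfit, but their fluctuation has mean zero and the penalty limits its size at a test point. It therefore affects the risk only through the curvature of the loss. The absolute loss has no curvature at a nonzero residual, which explains the difference between the two rates.

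Several ingredients are borrowed. The quadratic lifting which produces the signs is used for mixed regression by Chen, Yi and Caramanis \cite{CYC}. Enlarging a kernel so that it contains polynomials of the target goes back at least to \cite{SSS}. Comparing gradient iterates with a linear noise process is standard in stochastic approximation \cite{PJ,BaM}.

Our last result describes what variance alone can achieve. Let $\mathcal G$ be any class of functions into $[-1,1]$, and use the absolute loss. Let $\mathcal Q(\sigma)$ be the set of distributions for which the infimal risk in $\mathcal G$ is approached by hypotheses with loss variance at most $\sigma^2$. Put $D(\epsilon)=\min\{n,1+\ln\mathcal N_\infty(\epsilon,\mathcal G,2n)\}$ and
\[
\Gamma=\sup_{1/n\le\epsilon\le1}\left(\min\{\epsilon,\sigma\}\sqrt{\frac{D(\epsilon)}n}+\frac{\epsilon D(\epsilon)}n\right).
\]

\begin{theorem}\label{all}
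Let $n\ge2$ and $1/n\le\sigma\le1$. For a suitable $\lambda$, the expected excess risk of $SVP_\lambda$ over $\mathcal G$ is at most $C\Gamma\ln^2n$ on $\mathcal Q(\sigma)$. Every algorithm has expected excess risk at least
\[
\frac{\Gamma}{C\ln^2n}-C\Big(\frac\sigma{\sqrt n}+\frac1n\Big)
\]
for some member of $\mathcal Q(\sigma)$. Here $C$ is an absolute constant.
\end{theorem}

If $D(\epsilon)=O(\epsilon^{-p})$, this replaces the last term of (\ref{xz}) by $n^{-\min\{1,1/p\}}$, up to logarithms. As an example take a Sobolev ball of order $k>d/2$ on $[0,1]^d$, at zero variance. Then (\ref{xz}) gives $n^{-2k/(2k+d)}$ and Theorem \ref{all} gives $n^{-\min\{1,k/d\}}$. If the optimal risk is bounded away from zero, Theorem \ref{upper} gives $(\ln n)/n$ for all such $k$ and $d$.

We prove Theorem \ref{upper} in Sections \ref{sgd} and \ref{kernel}, Theorems \ref{proper} and \ref{lower} in Section \ref{versus}, and Theorem \ref{all} in Section \ref{growth}.

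\subsection{Notation}

We write $P$ for the expectation over an independent test example and $\E$ for the expectation over all randomness. For quantities $a_t$ produced by an iteration we write $\A a_t=\frac1n\sum_{t=1}^n\E a_t$. The symbol $\E_t$ denotes expectation conditional on the first $t-1$ examples. The sign of $0$ is $1$.

The constant $C$ may change from line to line, and $O(a)$ is a quantity of modulus at most $Ca$. In Sections \ref{sgd} and \ref{kernel} constants depend only on $L_0$, and afterwards they are absolute. We disregard questions of measurability.

\section{Variance penalization by stochastic gradient descent}\label{sgd}

Let $(Z,\beta),(Z_1,\beta_1),\dots,(Z_n,\beta_n)$ be i.i.d., where $Z$ lies in the unit ball of a Hilbert space and $|\beta|\le2$. Put $f(w)=\beta-\ip wZ$ and $f_t(w)=\beta_t-\ip w{Z_t}$. In the application $f$ measures the deviation of the residual from its typical size $c\in[L_0,1]$.

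Let $m(x)=x$ or $m(x)=|x+c|-c$, and let $m'$ be a subgradient. We study the iteration
\begin{equation}\label{iter}
w_1=0,\qquad w_{t+1}=w_t+\gamma g_tZ_t,\qquad g_t=m'(f_t(w_t))+\eta f_t(w_t).
\end{equation}
This is stochastic gradient descent on $P[m(f)+\eta f^2/2]$.

\begin{theorem}\label{pass}
Let $n\ge2$. The following hold for every vector $w$.

(i) If $m(x)=x$, $\eta\ge1$, $\gamma\le1/(8\eta)$ and $0\le\kappa\le\eta/8$, then
\[
\A[f(w_t)+\kappa f(w_t)^2]\le P\Big[f(w)+\frac\eta2f(w)^2\Big]+\frac{\|w\|^2+8}{2\gamma n}+\frac{8\kappa\gamma}\eta .
\]

(ii) If $m(x)=|x+c|-c$, $\eta\le1$ and $\gamma\le\eta^3/(C_0\ln n)$, with $C_0$ a sufficiently large constant, then
\[
\A\,m(f(w_t))\le P[m(f(w))+C\eta f(w)^2]+\frac{C(1+\|w\|^2)}{\gamma n}.
\]
\end{theorem}

The usual bound for stochastic gradient descent has an additional term of order $\gamma$, which limits the rate to $1/\sqrt n$. To avoid it we separate the noise from the iterates. This takes two lemmas.

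Let $\Sigma=P[Z\otimes Z]$ and $T=I-\gamma\eta\Sigma$, where $\gamma\eta\le1/8$. Given bounded real variables $g_t$, each a function of the first $t$ examples, we call
\[
\zeta_1=0,\qquad \zeta_{t+1}=T\zeta_t+\gamma(g_tZ_t-\E_t[g_tZ_t])
\]
the \emph{noise} of the sequence $(g_t)$. It depends linearly on the sequence.

\begin{lemma}\label{noise}
We have $\E\zeta_t=0$ and $\A\ip{\zeta_t}Z^2\le(\gamma/\eta)\A g_t^2$. If $|g_t|\le2$ for all $t$, then for fixed $\|z\|\le1$ and $x>0$
\[
\E\ip{\zeta_t}z^2\le\frac{4\gamma}\eta,\qquad
\Pr\{|\ip{\zeta_t}z|>x\}\le2\exp\Big(\frac{-x^2}{8\gamma/\eta+3\gamma x}\Big).
\]
\end{lemma}

\begin{proof}
Write $\xi_j=g_jZ_j-\E_j[g_jZ_j]$, so that $\zeta_t=\gamma\sum_{j<t}T^{t-1-j}\xi_j$. Summing a geometric series for each eigenvalue of $\Sigma$ gives
\[
\gamma^2\sum_{i\ge0}T^i\Sigma T^i\preceq(\gamma/\eta)I.
\]
The $\xi_j$ are martingale differences, so
\[
\sum_t\E\ip{\zeta_t}{\Sigma\zeta_t}\le\frac\gamma\eta\sum_j\E\|\xi_j\|^2\le\frac\gamma\eta\sum_j\E g_j^2.
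\]
If $|g_j|\le2$, then $\ip{\zeta_t}z$ is a sum of martingale differences bounded by $b=4\gamma$, whose conditional variances add up to at most $V=4\gamma/\eta$. This gives the second moment. Freedman's inequality \cite{Fr} bounds each tail of such a sum by $\exp(-x^2/(2V+2bx/3))$.
\end{proof}

From now on $\zeta_t$ is the noise of the sequence $(g_t)$ in (\ref{iter}). Put
\[
u_t=w_t-\zeta_t,\qquad U=\A f(u_t)^2,\qquad k(x)=m(x)-x,
\]
and define the convex functions
\[
S(w)=P[f(w)+\eta f(w)^2/2],\qquad K(w)=Pk(f(w)).
\]
The vector $d_t=-P[k'(f(w_t))Z]$ is a subgradient of $K$ at $w_t$.

\begin{lemma}\label{descent}
If $\gamma\le\min\{\eta,1/(8\eta)\}$, then for every $w$
\[
\A\,m(f(w_t))+\frac\eta2U\le S(w)+\A K(w+\zeta_t)+\gamma\A\|d_t\|^2+\frac{\|w\|^2+8}{2\gamma n}.
\]
\end{lemma}

\begin{proof}
Since $P[f(w_t)Z]=P[f(u_t)Z]-\Sigma\zeta_t$, the definitions give
\[
\Delta:=u_{t+1}-u_t=\gamma\E_t[g_tZ_t]+\gamma\eta\Sigma\zeta_t=-\gamma(\nabla S(u_t)+d_t).
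\]
By convexity, and because $\nabla S$ is $\eta$-Lipschitz,
\begin{align*}
S(u_{t+1})&\le S(w)+\ip{\nabla S(u_t)}{u_{t+1}-w}+\eta\|\Delta\|^2/2,\\
K(w_t)&\le K(w+\zeta_t)+\ip{d_t}{u_{t+1}-w}-\ip{d_t}\Delta .
\end{align*}
The two inner products with $u_{t+1}-w$ add up to
\[
\frac{\|u_t-w\|^2-\|u_{t+1}-w\|^2-\|\Delta\|^2}{2\gamma}.
\]
Moreover $\eta/2\le1/(4\gamma)$ and $-\ip{d_t}\Delta\le\gamma\|d_t\|^2+\|\Delta\|^2/(4\gamma)$. Hence
\[
S(u_{t+1})+K(w_t)\le S(w)+K(w+\zeta_t)+\gamma\|d_t\|^2+\frac{\|u_t-w\|^2-\|u_{t+1}-w\|^2}{2\gamma}.
\]
We sum over $t$. Replacing $S(u_{t+1})$ by $S(u_t)$ in the sum costs
\[
S(0)-S(u_{n+1})\le2+2\eta+1/(2\eta)\le4/\gamma.
\]
Finally $\E\zeta_t=0$ implies $\A f(u_t)=\A f(w_t)$, so that $\A[S(u_t)+K(w_t)]$ is the left side of the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pass}]
(i) Here $K=0$ and $d_t=0$. Let $N=\A\ip{\zeta_t}Z^2$, so that $\A f(w_t)^2\le2U+2N$. By Lemma \ref{noise},
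\[
N\le(\gamma/\eta)\big(2+4\eta^2(U+N)\big),
\]
whence $N\le4\gamma/\eta+U$. Thus $\kappa\A f(w_t)^2\le\eta U/2+8\kappa\gamma/\eta$, and Lemma \ref{descent} gives the result.

(ii) Now $k(x)=2(-x-c)_+$. Let $g_t'$ be defined like $g_t$, but with $f_t(w_t)$ truncated to $[-1,1]$ in the term $\eta f_t(w_t)$. Put $g_t''=g_t-g_t'$, and let $\zeta'_t,\zeta''_t$ be the corresponding noises. Write
\[
\ip{\zeta_t}Z=A_t+B_t,
\]
where $A_t$ is $\ip{\zeta'_t}Z$ truncated to $[-c/4,c/4]$.

We have $|g'_t|\le2$ and $\gamma\le\gamma/\eta\le1/(C_0\ln n)$. Integrating the tail bound of Lemma \ref{noise} gives $\E(\ip{\zeta'_t}Z-A_t)^2\le1/n$ if $C_0$ is large. From $(|f(w_t)|-1)_+\le|f(u_t)|+|B_t|$ we get $\A (g_t'')^2\le2\eta^2(U+\A B_t^2)$. Applying Lemma \ref{noise} to $\zeta''_t$ yields $\A B_t^2\le4\gamma\eta(U+\A B_t^2)+2/n$, and therefore
\begin{equation}\label{B}
\A B_t^2\le8\gamma\eta U+4/n.
\end{equation}

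We now bound the two middle terms in Lemma \ref{descent}. Fix the test example. If $f(w)\ge-c/2$, then
\[
k(f(w+\zeta_t))\le2(|B_t|-c/4)_+\le2B_t^2/c.
\]
Otherwise we use
\[
k(f(w+\zeta_t))-k(f(w))\le2|A_t|+\eta+B_t^2/\eta.
\]
Given the test example, $|A_t|$ has expectation at most $2\sqrt{\gamma/\eta}\le2\eta$. The second case has probability at most $4Pf(w)^2/c^2$. With (\ref{B}) it follows that
\[
\A K(w+\zeta_t)\le K(w)+C\eta Pf(w)^2+C\gamma U+C/(\eta n).
\]

Next, $\|d_t\|^2\le4P\{f(w_t)\le-c\}$, and on this event $|f(u_t)|+|B_t|\ge3c/4$. So $\A\|d_t\|^2\le CU+C/n$. We substitute both estimates in Lemma \ref{descent}. For large $C_0$ the terms $C\gamma U$ are absorbed by $\eta U/2$.
\end{proof}

\section{Excess risk bounds for kernel classes}\label{kernel}

We now prove Theorem \ref{upper}. We use three independent samples of size $n$, one for each of three steps, which only affects the constants. Put $\rho^2=v+1/n$. Note that $L_0\le L\le\varphi(1)\le1$.

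\paragraph{Step 1: the size of the residual.}
Compute the minimal empirical risk in $\cH$ to accuracy $1/\sqrt n$. This is a convex problem. Truncate the value to $[L_0,\varphi(1)]$ and write it as $\varphi(c)$. Since $\varphi(t)\le t$ on $[0,1]$, we have $c\in[L_0,1]$.

\paragraph{Step 2: the sign of the residual.}
Regress $Y^2-c^2$ on the feature $\Phi=(2YX,-X\otimes X)$. To do so, make one pass of gradient descent on half the squared error, starting at $0$, with step size $1/5$ and with projection onto the product of the two unit balls. Let $(\omega_1,\omega_2)$ be the average iterate, and define
\[
a(x)=\ip{\omega_1}x,\qquad R(x)=\sqrt{\big(a(x)^2-\ip{\omega_2}{x\otimes x}+c^2\big)_+}.
\]
Then $|a|\le1$ and $R\le\sqrt3$. The errors of the first two steps are
\[
e_1=|Y-h^*(X)|-c,\qquad e_2=(Y-a(X))^2-R(X)^2,\qquad e=|e_1|+|e_2|\le6.
\]

\begin{lemma}\label{errors}
$\E e^2\le C\rho^2$.
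\end{lemma}

\begin{proof}
The loss is $4$-Lipschitz on $[-2,2]$. The largest deviation between risk and empirical risk in $\cH$ therefore has expectation $O(1/\sqrt n)$, by the Rademacher bound for kernel classes \cite{BM}. Its variance is $O(1/n)$, by bounded differences. Thus $\E(\varphi(c)-L)^2\le C/n$. Convexity gives $|\varphi(t)-\varphi(c)|\ge L_0|t-c|$ for $t\ge0$, so $\E e_1^2\le(v+C/n)/L_0^2$.

For $e_2$ we use the argument of \cite{CLW}. Let $h^*=\ip{w^*}\cdot$. The parameter $\omega^*=(w^*,w^*\otimes w^*)$ has regression error $c^2-(Y-h^*(X))^2$, of modulus at most $3|e_1|$. Let $\delta_t$ and $\delta_t^*$ be the errors of the $t$-th iterate and of $\omega^*$ on the $t$-th example. As $\|\Phi\|^2\le5$, step $t$ decreases the squared distance to $\omega^*$ by at least
\[
(\delta_t^2-2\delta_t\delta_t^*)/5\ge(\delta_t^2-4(\delta_t^*)^2)/10.
\]
Initially this squared distance is at most $2$, so $\A\delta_t^2\le36\E e_1^2+20/n$. Averaging the iterates can only reduce the mean squared error, and so can taking the positive part in the definition of $R$. Hence $\E e_2^2$ obeys the same bound.
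\end{proof}

We now condition on the first two samples and put
\[
s=\operatorname{sign}(Y-a(X)),\qquad G=\{x:R(x)\ge c/2\}.
\]
Let $W$ be the indicator of the event $s\ne\operatorname{sign}(Y-h^*(X))$. This event need not be rare, so we cannot compare directly with $h^*$. We will instead use a polynomial of $h^*$ which corrects the sign.

For $x\in G$, with $R=R(x)$, let
\[
p_x(u)=\frac{u\,(u^2-(R-c)^2)^2}{(R+c)(4Rc)^2}.
\]
This polynomial is odd, has coefficients bounded by $C$, and satisfies
\begin{equation}\label{nodes}
p_x(R-c)=p_x'(R-c)=0,\qquad p_x(R+c)=1.
\end{equation}
For $x\notin G$ let $p_x(u)=u/(2c)$. Expand $p_x(t-a(x))=\sum_{j=0}^5q_j(x)t^j$ and define the feature map
\[
\Psi(x)=C^{-1}\big(x,\ q_0(x),\ q_1(x)x,\ \dots,\ q_5(x)x^{\otimes5}\big),
\]
with $C$ such that $\|\Psi\|\le1$. Its inner products are computed from $a$, $R$ and the original kernel. For $\theta\in[0,1]$ the function
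\[
h_\theta(x)=h^*(x)-2c\theta\,p_x(h^*(x)-a(x))
\]
has the form $\ip{w^\theta}{\Psi(x)}$ with $\|w^\theta\|\le C$.

\begin{lemma}\label{compare}
If $X\in G$, then
\begin{align}
s(Y-h_\theta(X))-c&=e_1-2c(1-\theta)W+O(\theta e^2+We),\label{c1}\\
|Y-h_\theta(X)|-|Y-h^*(X)|&\le\theta(Ce^2-cW)\quad\text{for }\theta\le1/4.\label{c2}
\end{align}
If $X\notin G$, then
\begin{equation}\label{c3}
|Y-a(X)|-|Y-h^*(X)|\le Ce^2-c/4.
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $X$. On $G$ we have $s(Y-a)=R+O(e)$, because $R\ge c/2$. Also $s(Y-h^*)=(1-2W)(c+e_1)$. Subtracting,
\[
s(h^*-a)=R-c+2cW+O(e).
\]
By (\ref{nodes}) and Taylor's formula, $\pi:=p_X(s(h^*-a))=W+O(e^2+We)$. Since $p_X$ is odd,
\[
s(Y-h_\theta)=(1-2W)(c+e_1)+2c\theta\pi,
\]
which gives (\ref{c1}).

If $W=0$, then $\pi=O(e^2)$ and (\ref{c2}) follows. Suppose $W=1$ and that $e$ is below a suitable constant. Then $1/2\le\pi\le3/2$ and $c+e_1\ge3c/4$, so
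\[
|Y-h_\theta|=c+e_1-2c\theta\pi\le|Y-h^*|-c\theta.
\]
For larger $e$, inequality (\ref{c2}) follows from $|h_\theta-h^*|\le C\theta$.

Outside $G$, the condition $e\le c^2/8$ implies $|Y-a|\le5c/8$ and $|Y-h^*|\ge7c/8$. For larger $e$ we use $|Y-a|\le2$. This proves (\ref{c3}).
\end{proof}

\paragraph{Step 3: the penalized pass.}
Run (\ref{iter}) on the third sample, with $(Z,\beta)=(s\Psi(X),sY-c)$ if $X\in G$ and $(Z,\beta)=(0,0)$ otherwise. On $G$ we then have
\[
f(w)=s\big(Y-\ip w{\Psi(X)}\big)-c.
\]
For $x\in G$ predict $\frac1n\sum_t\ip{w_t}{\Psi(x)}$. By convexity it suffices to bound the average risk of the iterates. The parameters and the prediction outside $G$ depend on the loss and are given below.

\begin{proof}[Proof of Theorem \ref{upper}]
All steps take polynomial time. ERM achieves $C/\sqrt n$, and we use it whenever this is the smaller bound.

\emph{Smooth loss.} We may assume $\rho^2\le n^{-1/2}$. Outside $G$ predict $a(x)$. By (\ref{c3}) this contributes at most $CPe^2$ to the excess risk. On $G$ take
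\[
m(x)=x,\qquad\eta=\frac8{L_0}(n\rho^4)^{-1/3},\qquad\gamma=\frac1{8\eta n\rho^2}.
\]
Let $\kappa=1/\varphi'(c)$. Then $1/2\le\kappa\le1/L_0\le\eta/8$. By smoothness and convexity of $\varphi$, on $G$,
\begin{equation}\label{taylor}
\varphi(Y-\ip w{\Psi(X)})-\varphi(Y-h^*(X))\le\kappa^{-1}\big(f(w)+\kappa f(w)^2-e_1\big).
\end{equation}

Choose $\theta=1-1/(4c\eta)$. By (\ref{c1}), $f(w^\theta)=e_1-W/(2\eta)+O(e^2+We)$ on $G$. Hence
\[
f(w^\theta)+\frac\eta2f(w^\theta)^2-e_1\le W\Big(Ce-\frac1{4\eta}\Big)+C\eta e^2\le C\eta e^2.
\]
Combining this with (\ref{taylor}), Theorem \ref{pass}(i) and Lemma \ref{errors}, we bound the expected excess risk by
\[
C\Big(\eta\rho^2+\frac1{\gamma n}+\frac\gamma\eta\Big)\le C(\rho^2/n)^{1/3}.
\]

\emph{Absolute loss.} With a large constant $C_1\ge1/L_0$ take
\[
m(x)=|x+c|-c,\qquad\eta=\frac{(n\rho^2)^{-1/4}}{4C_1},\qquad\gamma=\frac{\eta^3}{C_0\ln n},
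\]
and let $\theta=C_1\eta\le1/4$. On $G$ the loss of $w$ is exactly $c+m(f(w))$. By (\ref{c1}), $f(w^\theta)^2\le C(e^2+W)$. Theorem \ref{pass}(ii) and (\ref{c2}) bound the contribution of $G$ to the excess risk by
\[
P\big[\big(\theta(Ce^2-cW)+C\eta(e^2+W)\big)\mathbf 1_G\big]+\frac C{\gamma n}.
\]
The constants $C$ here do not depend on $C_1$. For large $C_1$ the coefficient of $W$ is thus negative, which leaves $C\eta Pe^2+C/(\gamma n)$.

Outside $G$ use the average iterate of a second, unpenalized pass of subgradient descent, with step size $\gamma$, on the loss $|Y-\ip w{\Psi(X)}|\mathbf 1\{X\notin G\}$. The standard bound for this method shows that its expected loss exceeds that of $w^\theta$ by at most
\[
\frac{\|w^\theta\|^2}{2\gamma n}+\frac\gamma2P\{X\notin G\}.
\]
On this region $h_\theta=(1-\theta)h^*+\theta a$. By (\ref{c3}) its loss exceeds that of $h^*$ by at most $\theta(Ce^2-c/4)$. Since $\gamma/2\le\theta c/4$, the contribution is again at most $C\eta Pe^2+C/(\gamma n)$.

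By Lemma \ref{errors} the expected excess risk is at most $C\rho^{3/2}n^{-1/4}\ln n$.
\end{proof}

For the square loss $v$ need not be known. Run the algorithm for $v=1,1/2,1/4,\dots$ down to $1/n$, and truncate the predictions to $[-1,1]$. Aggregating $M$ bounded predictors on a further sample costs $O((\ln M)/n)$ \cite{Au}, which is negligible here.

\section{Prediction versus hypothesis selection}\label{versus}

We now prove Theorems \ref{proper} and \ref{lower}. Let $x_1,\dots,x_N$ be orthonormal, let $\tau_1,\dots,\tau_N$ be independent fair signs, and put
\[
w^*=N^{-1/2}\sum_j\tau_jx_j,\qquad h^*=\ip{w^*}\cdot.
\]
It suffices to bound the excess risk on average over a random choice of the distribution. The learner's output is denoted by $\hat h$.

\paragraph{An example with zero variance.}
Let $N\ge4n$ and let $B$ be a uniformly random subset of $\{1,\dots,N\}$ of size $2n$. With probability $1/2$, draw $j$ uniformly from $\{1,\dots,N\}$ and set $s=\tau_j$. Otherwise draw $j$ uniformly from $B$ and let $s$ be a fair sign. The example is $X=x_j$, $Y=h^*(X)+s/2$.

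Both losses have derivative $1$ at $1/2$, so
\begin{equation}\label{tangent}
\varphi(Y-t)-\varphi(1/2)\ge s(h^*(X)-t).
\end{equation}
For the square loss the two sides differ by $(h^*(X)-t)^2$. Since $P[sX]=w^*/(2\sqrt N)$, the hypothesis $h^*$ is optimal in $\cH$. The distribution therefore belongs to $\mathcal P(1/4,0)$.

\begin{proof}[Proof of Theorem \ref{proper}]
Let $\hat h=\ip{\hat w}\cdot$. Given the sample, the signs $\tau_j$ of the unseen points are still fair. Thus $\E\ip{\hat w}{w^*}\le\Lambda\sqrt{n/N}$. With $N=\lceil4\Lambda^2n\rceil$, inequality (\ref{tangent}) gives an excess risk of at least $1/(4\sqrt N)\ge1/(9\Lambda\sqrt n)$.
\end{proof}

An unconstrained learner can offset this loss by making large predictions at points it has already seen. The hidden set $B$ makes such predictions costly under the square loss.

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $|\hat h|\le1$, since truncation reduces the loss.

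\emph{The case $v<2/n$.} We use the example above. For a test example let $M$ be the expectation of $s$ given $X$ and the sample. Conditionally on the sample, $s\mathbf 1\{X=x_j\}$ has expectation $0$ if $x_j$ is unseen, and an expectation of modulus at most $1/(2N)$ otherwise. Hence $\E|M|\le n/(2N)$. For the absolute loss and $N=4n^2$, inequality (\ref{tangent}) gives an excess risk of at least
\[
\frac1{2\sqrt N}-\frac n{2N}=\frac1{8n}.
\]

For the square loss we first show that each seen index $j$ lies in $B$ with posterior probability at least $1/5$. Fix $\tau$. A set $B$ which omits $j$ contains at least $n$ unseen indices. Exchanging one of them for $j$ raises the probability of each observation at $x_j$ from at most $1/(2N)$ to at least $1/(8n)$, and does not affect the other observations. Each resulting set arises in at most $N$ ways. The posterior odds of $j\in B$ are thus at least $(n/N)\cdot N/(4n)=1/4$, as claimed.

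A seen point therefore recurs with conditional probability at least $1/(20n)$, and
\[
\E M^2\le n\cdot\frac{20n}{4N^2}=\frac{5n^2}{N^2}.
\]
Using $(h^*-\hat h)^2\ge\hat h^2/2-1/N$, the excess risk is at least
\[
\frac1{2\sqrt N}-\frac1N+\E\Big[\frac{\hat h^2}2-M\hat h\Big]\ge\frac1{2\sqrt N}-\frac1N-\frac{5n^2}{2N^2}.
\]
For $N=\lceil64n^{4/3}\rceil$ this exceeds $1/(4\sqrt N)$, which is of order $n^{-2/3}$.

\emph{The case $v\ge2/n$.} Let $X$ be uniform on $x_1,\dots,x_N$, where $64\le N\le n$. Given $X=x_j$, let $Y=0$ with probability $q$ and $Y=\pm1/2$ with probability $(1-q\pm\epsilon\tau_j)/2$. Here $q,\epsilon\le1/4$. The choices below meet these constraints for large $n$. Under both losses $h^*$ has risk at least $1/8$.

Let $S$ be the number of positive labels at $x_1$ minus the number of negative ones. The posterior mean $\mu$ of $\tau_1$ satisfies
\[
|\mu|=\tanh\Big(|S|\operatorname{artanh}\frac\epsilon{1-q}\Big)\le2\epsilon|S|.
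\]
Given $\tau$, the variable $S$ has mean $\pm\epsilon n/N$ and variance at most $n/N$.

For the square loss take
\[
q=0,\qquad N=\lceil\max\{1/v,8\sqrt n\}\rceil,\qquad\epsilon=N^{1/6}n^{-1/3}/2.
\]
Predicting $t$ at $x_j$ has conditional risk $1/4+t^2-\epsilon\tau_jt$. Since $\epsilon\ge2/\sqrt N$, the hypothesis $h^*$ is optimal, with risk at most $1/4-\epsilon/(2\sqrt N)$. Its loss has variance at most $1/N\le v$. As $\epsilon^2n\le N$, the learner's risk is at least
\[
\frac14-\frac{\epsilon^2}4\E\mu^2\ge\frac14-\frac{2\epsilon^4n}N=\frac14-\frac\epsilon{4\sqrt N}.
\]
The excess risk is at least $(Nn)^{-1/3}/8\ge r_2(n,v)/C$.

For the absolute loss, suppose $\epsilon^2n\le N$. Bernstein's inequality then gives $|S|\le C_2\sqrt{n/N}\ln n$ with probability at least $1-n^{-2}$, for an absolute $C_2\ge1$. Take
\[
q=\frac1N,\qquad N=\big\lceil\max\{2/v,(8C_2\sqrt n\ln n)^{2/3}\}\big\rceil,\qquad\epsilon^2=\frac1{2C_2\sqrt{nN}\ln n}.
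\]
Then indeed $\epsilon^2n\le N$, and also $\epsilon\ge2q$. Predicting $t$ at $x_j$ has conditional risk at least $(1-q)/2-\epsilon\tau_jt+q|t|$, with equality for $|t|\le1/2$. So $h^*$ is optimal, with risk at most $(1-q)/2-\epsilon/(2\sqrt N)$. Its loss has variance at most $1/N+q/4\le v$. The learner's risk is at least
\[
\frac{1-q}2-\E(\epsilon|\mu|-q)_+\ge\frac{1-q}2-\frac1{n^2}.
\]
The excess risk is at least $\epsilon/(2\sqrt N)-n^{-2}\ge r_1(n,v)/(C\ln n)$.
\end{proof}

\section{Function classes of arbitrary growth}\label{growth}

We finally prove Theorem \ref{all}. The upper bound combines the double-sample method with chaining, using approximations which are shrunk towards zero. The lower bound uses the counting argument of Alon et al.\ \cite{ABCH}.

\begin{proof}[Proof of the upper bound]
Let $f$ range over the losses of the members of $\mathcal G$. Fix an example $z_0$ and put $u=f-f(z_0)$. Fix also two samples of size $m=n-1$, with empirical means $P_m$ and $P'_m$. Let $\epsilon_k=2^{-k}$ for $0\le k\le J=\lfloor\log_2n\rfloor$, and let $N_k=\mathcal N_\infty(\epsilon_k,\mathcal G,2n)\le(3n)^{2n}$.

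On the double sample the functions $u$ have a $2\epsilon_k$-cover of size $N_k$. Move each coordinate of each covering vector towards zero by $2\epsilon_k$, stopping at zero. The resulting approximation $u_k$ lies between $0$ and $u$ and is within $4\epsilon_k$ of $u$. Also $u_0=0$. The increment $\Delta=u_k-u_{k-1}$ is one of at most $N_k^2$ vectors and satisfies $|\Delta|\le\min\{8\epsilon_k,|u|\}$.

Exchange corresponding members of the two samples at random. Put $t_k=\ln(2JnN_k^2)/m\le CD(\epsilon_k)(\ln n)/n$ and $Q=(P_m+P'_m)\Delta^2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all increments satisfy
\[
(P'_m-P_m)\Delta\le2\sqrt{t_kQ},\qquad(P'_m-P_m)\Delta^2\le8\epsilon_k\sqrt{2t_kQ}.
\]
The second inequality gives $Q\le4P_m\Delta^2+128\epsilon_k^2t_k$. The first then gives
\[
(P'_m-P_m)\Delta\le C\Big(\min\{\epsilon_k,\sqrt{P_mu^2}\}\sqrt{t_k}+\epsilon_kt_k\Big).
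\]

We sum over $k$ and use $\min\{\epsilon,x\}\le\min\{\epsilon,\sigma\}(1+x/\sigma)$. The remainder $u-u_J$ and the exceptional event contribute $O(1/n)$. Now let the two samples be random. With $b=C\Gamma\ln^2n$, Jensen's inequality yields
\[
\E\sup_f\Big[Pf-P_mf-\frac b\sigma\sqrt{P_mu^2}\Big]\le b.
\]

Apply this with each of the $n$ observations as $z_0$ and the others as the sample, and average. The averages of $P_mf$ and $P_mu^2$ are $P_nf$ and $2V_n(f)$. For $\lambda=b\sqrt{2n}/\sigma$ we obtain
\[
\E\sup_f\big[Pf-P_nf-\lambda\sqrt{V_n(f)/n}\big]\le b.
\]
If $f^*$ has variance at most $\sigma^2$, the expected risk of $SVP_\lambda$ is therefore at most $Pf^*+\lambda\sigma/\sqrt n+b\le Pf^*+3b$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\epsilon\in[1/n,1]$. On some $2n$ points there are at least $\mathcal N_\infty(\epsilon,\mathcal G,2n)$ members of $\mathcal G$ which are $\epsilon$-separated. Round their values to a grid of mesh $\nu=1/(8n^3)$. A \emph{triple} $(x,a,b)$ consists of one of the points and two grid values with $b-a\ge\epsilon/2$. There are $M\le Cn^7$ triples. A set of triples $(x_i,a_i,b_i)$ is a \emph{cube} of a family $F$ of rounded functions if $F$ realizes every choice of values from $\prod_i\{a_i,b_i\}$ at the $x_i$. The empty set counts as a cube.

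If $|F|\ge2$, split $F$ into pairs. At least $|F|/(3M)$ pairs are separated by the same triple $(x,a,b)$. Let $F_a$ and $F_b$ be the subfamilies with values $a$ and $b$ at $x$. Their cubes avoid $x$, and a cube common to both extends by $(x,a,b)$ to a cube of $F$. So $F$ has at least as many cubes as $F_a$ and $F_b$ together. By induction it has at least $2^{\ln|F|/\ln(3M)}$ cubes. Only $(M+1)^j$ cubes can have size at most $j$. Hence some cube has size at least $\ln\mathcal N_\infty(\epsilon,\mathcal G,2n)/(C\ln^2n)$.

If this size is below $2$, the claim at scale $\epsilon$ is trivial. Otherwise keep $d+1$ of its triples, indexed by $0,\dots,d$, with $d\le n$ as large as possible. For $i\ge1$ put
\[
g_i=b_i-a_i,\qquad p_i=\max\Big\{\frac1n,\ \frac1d\min\Big\{1,\frac{\sigma^2}{4g_i^2}\Big\}\Big\},\qquad\alpha_i=(np_i)^{-1/2}.
\]
Choose $y_i\in\{a_i,b_i\}$ at random. Give $x_i$ mass $p_i$, with label $y_i$ with probability $(1+\alpha_i)/2$ and the other value otherwise. The remaining mass goes to $x_0$, with label $y_0=a_0$.

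The Bayes predictor $h_0(x_i)=y_i$ has a loss with second moment at most $\sigma^2/4$. Predicting $t$ at $x_i$ costs at least $\alpha_i|t-y_i|$ more, where $\alpha_0=1$. Some member of $\mathcal G$ has risk within $\nu$ of that of $h_0$. Every such member $h$ satisfies $P(h-h_0)^2\le2\sqrt n\,\nu\le\sigma^2/4$. The distribution therefore lies in $\mathcal Q(\sigma)$.

Changing one $y_i$ leaves a Hellinger affinity of at least $(1-p_i\alpha_i^2)^n\ge1/4$ between the laws of the samples. These laws thus overlap in mass at least $1/32$, and $\E|\hat h(x_i)-y_i|\ge g_i/64$. The excess risk is at least
\[
\frac1{64}\sum_{i=1}^dg_i\sqrt{\frac{p_i}n}-\nu\ge\frac1C\Big(\min\{\epsilon,\sigma\}\sqrt{\frac dn}+\frac{\epsilon d}n\Big)-\nu .
\]
Since $d\ge D(\epsilon)/(C\ln^2n)$, the result follows by taking the supremum over $\epsilon$.
\end{proof}

\section{Conclusion}

If only the variance of the optimal loss is known to be small, then SVP is essentially optimal for every class under the absolute loss. If the optimal risk is also bounded away from zero, kernel classes admit much faster rates. These do not depend on the dimension or the spectrum of the kernel and are attained in polynomial time, but only by predictors outside the class.

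Some questions remain. Our bounds hold in expectation, and we have not proved a counterpart with high probability. We have not determined the best dependence on $L_0$, and for the absolute loss the algorithm needs a bound on the variance. It would also be interesting to know which classes without a Hilbert space structure allow a similar improvement.

\end{document}
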